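\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\let\hat\widehat
\let\tilde\widetilde

\title{Nonlinear Links Are Easier to Find than Linear Ones:\\
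The Computational Threshold for Sparse Additive Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the Granger causal graph of a $p$-dimensional sparse
additive time series whose innovations are dependent across coordinates,
possibly with singular covariance. We show that the nonlinear part of every
$d$-smooth link can be estimated in polynomial time at the minimax sup-norm rate
$(\log(np)/n)^{d/(2d+1)}$, with no restricted eigenvalue, incoherence or mixing
condition. The noise law is smooth but unknown. Collinearity is limited only in
that the innovations of the nonlinear parents, together with any one other
innovation, must be well conditioned. Linear links behave differently. Under the
randomized exponential time hypothesis, the same class contains models with $s$
strong parents whose graph is determined by $O(\log p)$ observations, but for
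which any algorithm faster than $p^{\Omega(s)}$ needs order
$\nu^{-(2d+1)/d}\log p$ observations, where $\nu$ is the distance of the links
from linearity. Our estimator attains this bound.
\end{abstract}

\section{Introduction}

Networks of time series in finance, neuroscience and climatology are often
driven by shocks that many series share, and the series act on one another
nonlinearly. To detect such relationships at scale, \citet{yang} proposed the
sparse additive model for time series (TS-SpAM),
\begin{equation}\label{eq:model}
X_i[t+1]=F_i(X[t])+\epsilon_i[t+1],\qquad F_i(x)=\sum_{j=1}^p f_{ij}(x_j).
\end{equation}
We call $f_{ij}$ a \emph{link}. The parents of $i$ in the Granger causal graph
are $\cP_i=\{j:f_{ij}\not\equiv0\}$. Their goal was an efficient algorithm that
does as well as an oracle who knows $\cP_i$.

In this paper we ask whether that goal can be met when shared shocks make the
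series collinear. The answer depends on how nonlinear the links are. Fix a
reference interval, which we take to be $[0,1]$. The \emph{nonlinear part} of a
link is its deviation from its chord, and its \emph{nonlinearity} is the size of
that deviation:
\[
f^\circ(x)=f(x)-(1-x)f(0)-xf(1),\qquad \nu(f)=\sup_{0\le x\le1}|f^\circ(x)|.
\]
Up to a factor of two, $\nu(f)$ is the distance from $f$ to the affine
functions on $[0,1]$.

\subsection{Motivations}

{\bfseries\noindent Why collinear innovations?}
\citet{yang} bound only the marginal density of each series, which is the kind
of assumption one would like to make. Their restricted eigenvalue lemma,
however, appeals to a lemma of \citet{stone85} that needs bounds on a joint
density. Marginal bounds cannot supply these, since two series may coincide.
When many series are driven by fewer shocks, the effect of a parent can even be
an exact additive function of non-parents. A search over all sets of $s$ parents
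may still succeed, but it examines about $p^s$ sets.

\medskip
{\bfseries\noindent Why should nonlinearity help?}
Let $\Sigma$ be the covariance of the innovations. The noise explores the
directions given by the columns of $\Sigma$, so we can hope to estimate average
derivatives of $F_i$ along them. First derivatives form a vector $\Sigma\beta$,
where $\beta$ holds the average slopes. Finding a sparse $\beta$ from this
vector is hard in general. By additivity, second derivatives form a matrix
\begin{equation}\label{eq:B}
B=\Sigma\,\diag(\theta)\,\Sigma,
\end{equation}
where $\theta$ holds the average curvatures. The range of $B$ contains the
column of $\Sigma$ belonging to each curved link, provided these columns are
independent. Candidate parents can therefore be examined one at a time. The
difficulty is to use this at the optimal rate, from one dependent trajectory,
when the noise law is unknown and has no density on $\R^p$.

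\subsection{Related Works}

{\bfseries\noindent Fitting SpAMs.}
Guarantees of selection or of fast rates for efficient methods assume
independent covariates, a joint density bounded below, or an incoherence or
compatibility condition
\citep{ravikumar,meier,huang,koltchinskii,raskutti,tan}. Conditions of this kind
also underlie results on single components \citep{gregory,ferrere}.
\citet{zhou} treat additive autoregressions under mixing. For Gaussian copula
designs, \citet{guo} derive the additive eigenvalue conditions from the spectrum
of the correlation matrix. Nonconvex penalties remove incoherence but keep a
restricted strong convexity condition \citep{wang,loh}. Example
\eqref{eq:example} below satisfies our assumptions and violates the design
conditions just listed.

\medskip
{\bfseries\noindent Hardness of sparse regression.}
Sparse linear regression with a general design is known to be hard in several
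senses \citep{zwj,gupte,lin}, and our reduction for exactly linear links is of a
standard kind. What is new here is the matching threshold in the nonlinearity.
\citet{andoni} found a different computational benefit of nonlinearity: a
logarithm decorrelates Gaussian features enough for the Lasso to learn a
monomial.

\medskip
{\bfseries\noindent Ideas that we use.}
Estimating an average Hessian by integration by parts goes back to \citet{li}.
\citet{du} use it for feature selection, through a Gaussian score that involves
$\Sigma^{-1}$. Reading a support from the range of a matrix like \eqref{eq:B} is
the idea of the MUSIC algorithm \citep{schmidt}, and it is well known that rank
makes joint sparse recovery easier \citep{davies,lee}. Balancing weights
estimate a linear functional without knowledge of its Riesz representer
\citep{athey,hirshberg}, and \citet{deshpande} construct weights online so as to
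preserve a martingale structure. We build ours with the exponential weights
algorithm \citep{cesa}.

\subsection{Our Contribution}

First, we give a polynomial-time estimator of all the nonlinear parts
$f^\circ_{ij}$ that attains the minimax rate (Theorem \ref{thm:main} and
Proposition \ref{prop:minimax}). The rate is the same as for independent
Gaussian innovations, and any number of linear links may be present. If all
links are nonlinear above this rate, we recover the whole graph and hence the
oracle estimator. Second, we show that this amount of nonlinearity is necessary
for efficient recovery, even when the links are strong and the statistical
problem is easy (Theorem \ref{thm:hard}). The two bounds match up to constants,
including the factor $\log p$. The lower bound rests on a worst-case complexity
assumption; the upper bound is unconditional.

\medskip
\noindent\textbf{Notations}: We observe $X[1],\dots,X[2n+2]$, and $p\ge2$. The
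initial state $X[0]$ is arbitrary. We write $\av{\cdot}_1$ and $\av{\cdot}_2$
for averages over $t=1,\dots,n$ and over $t=n+2,\dots,2n+1$. The history up to
time $t$ is $\cF_t$, and $\E_t=\E[\,\cdot\mid\cF_t]$. For a matrix,
$\|\cdot\|_{\max}$ is the largest absolute entry and $\Lambda_{\min}$ the least
eigenvalue; $\Sigma_\cA$ is a principal submatrix. Put
\[
\lambda=\sqrt{\log(np)/n},\qquad r_n=\big(\log(np)/n\big)^{d/(2d+1)}.
\]
The letter $c$ denotes positive constants that depend at most on the smoothness
$d$. The letter $C$ denotes constants of the form $M^{c}$, with $M$ as in
Assumption \ref{asm}. Both may change from line to line.

\section{Fitting SpAMs with Collinear Innovations}

The innovations $\epsilon[t]$ are i.i.d.\ across time and independent of $X[0]$,
with mean zero and covariance $\Sigma$. Let $D_k=\sum_m\Sigma_{km}\partial_m$ be
the derivative along the $k$-th column of $\Sigma$. The set
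$\cN_i\subseteq\cP_i$ of \emph{nonlinear parents} consists of those $j$ for
which $f_{ij}''(X_j[t])\neq0$ with positive probability for some $t\ge1$. Fix an
integer $d\ge3$ and a number $M\ge2$.

\begin{assumption}[General setup]\label{asm}
The following hold for all $i,j,k,l$.

\noindent(A1) $\sum_m\|f_{im}\|_{W^{3,2}(\R)}\le M$, and $|f_{ij}^{(d)}|\le M$
on $[0,1]$.

\noindent(A2) $\E e^{b\epsilon_j}\le e^{M^2b^2/2}$ for all real $b$. For every
smooth $\Phi:\R^p\to\R$ that is bounded together with its derivatives,
\begin{equation}\label{eq:smooth}
|\E D_k\Phi(\epsilon)|\le M\sqrt{\E\Phi(\epsilon)^2},\qquad
|\E D_kD_l\Phi(\epsilon)|\le M\sqrt{\E\Phi(\epsilon)^2}.
\end{equation}

\noindent(A3) The conditional density of $X_j[t]$ given $\cF_{t-1}$ is at least
$1/M$ on $[0,1]$, for all $t\ge1$.

\noindent(A4) $|\cN_i|\le M$ and
$\Lambda_{\min}(\Sigma_{\cN_i\cup\{j\}})\ge1/M$.
\end{assumption}

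We assume neither stationarity nor mixing. When the noise is bounded, so are the
series, and a link that is linear on their range extends to a function in
$W^{3,2}(\R)$. Such links are limited only in total size, by (A1). Condition
\eqref{eq:smooth} is a bound of Fisher information type in the directions in
which the noise varies. It holds for Gaussian noise with any covariance of
bounded diagonal, and for smooth factor models, including bounded ones.

\begin{lemma}[Factor noise]\label{lem:factor}
Let $\epsilon=VZ$, where $V$ is any matrix and the $Z_a$ are independent with
mean zero, variance one and twice continuously differentiable densities
$\rho_a$. If $\int(\rho_a')^2/\rho_a$ and $\int(\rho_a'')^2/\rho_a$ are at most
$J$, where $J\ge1$, then \eqref{eq:smooth} holds for
$M\ge2J\max(1,\max_k\Sigma_{kk})$.
\end{lemma}

Condition (A4) involves only one series at a time beyond the nonlinear parents.
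For an example, let $Z_1,Z_2$ be independent with density
$\rho(z)\propto(4-z^2)_+^4$. Take four parentless series $X_1=Z_1$,
$X_2=Z_1+\varepsilon Z_2$, $X_3=Z_1-\varepsilon Z_2$ and $X_4=Z_2$. Let a fifth
be driven by $X_1^2$ and by its own Gaussian noise. Assumption \ref{asm} holds
for some $M=M(\varepsilon)$, although
\begin{equation}\label{eq:example}
X_1^2=\tfrac12X_2^2+\tfrac12X_3^2-\varepsilon^2X_4^2 .
\end{equation}
As $\varepsilon\to0$, the sum of the norms of the terms on the right tends to
the norm of $X_1^2$. So for any cone parameter above one, the compatibility
constant is zero once $\varepsilon$ is small.

The estimator has four steps. It uses $M$ and $d$ and no other information about
the model. All lemmas below about the data assume Assumption \ref{asm} and
$n\ge C\log(np)$. The phrase ``with high probability'' is quantified in Section
\ref{sec:basic}.

\subsection{Reduction to a Finite Dictionary}

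Let $\cD$ be the set of the $O(pn^3)$ functions
\[
x\mapsto\pm\frac{\cos(\omega x_m)}{1+\omega^2},\qquad
x\mapsto\pm\frac{\sin(\omega x_m)}{1+\omega^2},\qquad
m\le p,\quad\omega\in\{0,n^{-2},2n^{-2},\dots,n\},
\]
and let $\cK$ be its convex hull. Every $g\in\cK$ is additive, with $|g|\le1$
and $\sum_m|\partial_m^2g|\le1$. Let $R=c_0M$ be the constant of Lemma
\ref{lem:approx}. We compute a preliminary fit of Dantzig type \citep{candes},
\begin{equation}\label{eq:step1}
\hat F_i\in\argmin_{g\in R\cK}\ \max_{a\in\cD}\
\av{\big(X_i[t+1]-g(X[t])\big)\,a(X[t])}_1 .
\end{equation}
This fit may use entirely wrong parents, but we need only its residuals
$\hat\epsilon_i[t+1]$. Let $\hat\Sigma_{kl}$ be
$\av{\hat\epsilon_k[t+1]\hat\epsilon_l[t+1]}_1$, clipped to $[-M^2,M^2]$.

\begin{lemma}\label{lem:cov}
With high probability, $\|\hat\Sigma-\Sigma\|_{\max}\le C\lambda$.
\end{lemma}

\subsection{Estimating Curvature Without the Noise Law}

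Let $G_y(x)=\min(x,y)-xy$ for $x\in[0,1]$, and $G_y(x)=0$ otherwise. These tent
functions recover the nonlinear part from the curvature:
$f^\circ(y)=-\int G_yf''$. Put
\[
q=\lceil\lambda^{-2/(2d+1)}\rceil,\qquad h=\frac1{Aq},\qquad
\cY=\{0,h,2h,\dots,1\},\qquad\delta=\frac{\lambda}{\sqrt h},
\]
where the integer $4\le A\le C$ is fixed in the proof of Theorem \ref{thm:main}.
For $y\in\cY$ let $\psi_y=\chi_h\cdot(G_y*K_h)$. Here $K_h$ is a fixed smooth
symmetric probability density rescaled to $[-h,h]$. The smooth cutoff
$0\le\chi_h\le1$ equals one on $[h,1-h]$, vanishes outside $[0,1]$, and has
$|\chi_h'|\le c/h$ and $|\chi_h''|\le c/h^2$. Then $\psi_y=G_y$ except within
distance $h$ of $\{0,y,1\}$, where $|\psi_y-G_y|\le ch$ and $|\psi_y''|\le c/h$.
Thus
\begin{equation}\label{eq:psi}
0\le\psi_y\le1,\qquad|\psi_y'|\le c,\qquad\int(\psi_y'')^2\le c/h,\qquad
\int|\psi_y-G_y|\le ch^2 .
\end{equation}

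Fix $i,j$ and $y\in\cY$. Our target is the matrix \eqref{eq:B} with
\begin{equation}\label{eq:theta}
\theta_m=\av{\psi_y(X_j[t])\,f_{im}''(X_m[t])}_2 .
\end{equation}
Almost surely, $\theta$ is supported on $\cN_i$. To estimate the entry $B_{kl}$,
define the computable functional
\[
\ell_t(g)=\psi_y(X_j[t])\sum_m\hat\Sigma_{km}\hat\Sigma_{lm}\,
\partial_m^2g(X[t]).
\]
We look for weights $\gamma_t$ such that
$\av{\gamma_tg(X[t])}_2\approx\av{\ell_t(g)}_2$ for all $g\in\cK$. The weight
$\gamma_t$ must not depend on $\epsilon[t+1]$. Let $\Gamma=1/(\lambda\sqrt h)$.
For $t=n+2,\dots,2n+1$ in turn, define a probability vector $\mu_t$ on $\cD$ and
then $g_t$, $\gamma_t$ and the imbalances $z_t(a)$ by
\begin{equation}\label{eq:step2}
\begin{gathered}
\mu_t(a)\propto\exp\Big(\frac1{4\Gamma}\sum_{n+2\le u<t}z_u(a)\Big),\qquad
g_t=\sum_{a\in\cD}\mu_t(a)\,a,\\
\gamma_t=\Gamma g_t(X[t]),\qquad z_t(a)=\ell_t(a)-\gamma_t\,a(X[t]).
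\end{gathered}
\end{equation}
Finally set $\hat B_{kl}=\av{\gamma_tX_i[t+1]}_2$.

\begin{lemma}[Online balancing]\label{lem:balance}
With high probability, $\|\hat B-B\|_{\max}\le C\delta$.
\end{lemma}

\subsection{Isolating a Single Link}

We next extract $\theta_j$ from $\hat B$, without knowing the support of
$\theta$. Let $L=M^2$ and solve the linear program
\begin{equation}\label{eq:step3}
(\hat u,\hat\theta_{ijy})\in\argmin_{\|u\|_1\le L,\ |\vartheta|\le R}\
\|\hat Bu-\vartheta\,\hat\Sigma e_j\|_\infty+|e_j^\top\hat\Sigma u-1| .
\end{equation}
The next lemma takes the place of a restricted eigenvalue condition. The vector
$\hat u$ need not be sparse or unique. Nevertheless, the symmetry of $B$ forces
every minimizer to have nearly the right $\vartheta$.

\begin{lemma}\label{lem:lp}
Assume (A4). Let $B=\Sigma\diag(\theta)\Sigma$, with $\theta$ supported on
$\cN_i$ and $|\theta_j|\le R$. If $\|\hat B-B\|_{\max}$ and
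$\|\hat\Sigma-\Sigma\|_{\max}$ are at most $\varepsilon$, then
$|\hat\theta_{ijy}-\theta_j|\le4(L+R)^2\varepsilon$.
\end{lemma}

\subsection{Reconstruction with Splines}

The remaining problem is one-dimensional. Divide $[0,1]$ into $q$ equal bins,
and let $\cS_q$ be the space of functions that are polynomials of degree at most
$d-2$ on each bin. Our estimator of $f^\circ_{ij}$ is the spline $\hat f_{ij}$
given by
\begin{equation}\label{eq:step4}
\hat g_{ij}\in\argmin_{g\in\cS_q}\ \max_{y\in\cY}\
\big|\av{(\psi_yg)(X_j[t])}_2-\hat\theta_{ijy}\big|,\qquad
\hat f_{ij}(y)=-\int_0^1G_y\,\hat g_{ij}.
\end{equation}

\section{Main Results: Oracle Properties}

\begin{theorem}\label{thm:main}
There is $C_*=M^{c}$ such that the following holds under Assumption \ref{asm}
whenever $n\ge C_*\log(np)$. With probability at least $1-(np)^{-1}$,
\[
\max_{i,j}\ \sup_{0\le x\le1}|\hat f_{ij}(x)-f^\circ_{ij}(x)|\le C_*r_n .
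\]
On this event the sets $\hat\cP_i=\{j:\sup_{[0,1]}|\hat f_{ij}|>C_*r_n\}$
satisfy
\[
\{j:\nu(f_{ij})>2C_*r_n\}\subseteq\hat\cP_i\subseteq\cN_i
\qquad\text{for all }i.
\]
\end{theorem}

Neither the error bound nor the absence of false discoveries needs a lower bound
on the signal. If every nonzero link has nonlinearity above $2C_*r_n$, then
$\hat\cP_i=\cP_i$ for all $i$. A least squares spline fit on $\hat\cP_i$ is then
exactly the oracle solution of \citet{yang}, slopes included. The dependence on
the number of nonlinear parents is polynomial, since it enters only through $M$.

The rate is the univariate sup-norm rate of \citet{stone82}, with $\log(np)$ in
place of $\log n$. A standard argument shows that no estimator improves on it.

\begin{proposition}\label{prop:minimax}
Let $M\ge5$ and $n\ge C\log(np)$. For every estimator there is a model
satisfying Assumption \ref{asm}, with independent standard Gaussian innovations,
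under which $\max_{i,j}\sup_{[0,1]}|\hat f_{ij}-f^\circ_{ij}|\ge cr_n$ with
probability at least $1/2$.
\end{proposition}

\begin{remark}
The extra index $j$ in (A4) cannot be dropped. Let $Z\in\R^s$ have independent
coordinates with density $\rho$, and let $Z'$ be a generic rotation of $Z$. Any
$s$ of these $2s$ variables have nonsingular covariance. Yet
$\sum_aZ_a^2=\sum_a(Z'_a)^2$, so two disjoint sets of $s$ nonlinear parents
produce the same process.
\end{remark}

\section{Computational Threshold}

\subsection{Running Time}

The recursion \eqref{eq:step2} is run once for each $(j,k,l,y)$ and does not
depend on $i$. Since $|\cY|\le n$, these runs take $O(p^4n^5)$ operations in
all. Steps \eqref{eq:step1}, \eqref{eq:step3} and \eqref{eq:step4} are
$O(p^2n)$ linear programs of polynomial size, and the proofs are unchanged if
each is solved to within $1/n$. One round of \eqref{eq:step2} magnifies rounding
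errors by at most a polynomial factor, so polynomially many bits suffice. The
total time is therefore $(np)^{O(1)}$, with an absolute exponent that does not
depend on the number of parents. Here and below, algorithms receive the data to
polynomially many bits.

\subsection{A Matching Lower Bound}

The randomized exponential time hypothesis (rETH) states that, for some
$\alpha_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$
variables in time $O(2^{\alpha_0N})$.

\begin{theorem}\label{thm:hard}
Assume rETH and fix $d\ge3$. There are $\alpha>0$ and $s_0$ with the following
property. Let $s\ge s_0$, $M=s^3$ and $\nu_0=c/s$. For $0\le\nu\le\nu_0$ there
are families $\cH_p(\nu)$ of $p$-dimensional models satisfying Assumption
\ref{asm}, in which every node has at most $s$ parents and every nonzero link
has nonlinearity $\nu$, such that:
\begin{itemize}
\item[(1)] If $n\ge C\log p$, then whatever the value of $\nu$, an exhaustive
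search recovers the graph with probability at least $1-p^{-1}$.
\item[(2)] If $\nu>0$ and $n\ge C(\nu_0/\nu)^{(2d+1)/d}\log(np)$, then the
polynomial-time estimator of Theorem \ref{thm:main} recovers the graph with
probability at least $1-p^{-1}$.
\item[(3)] If $\nu=\nu_p$ and $n=n_p\le p$ satisfy
$n\,(\nu/\nu_0)^{(2d+1)/d}\le\log p$, then no randomized algorithm with running
time $O(p^{\alpha s})$ recovers the graph with probability at least $1/2$ for
every model in $\cH_p(\nu)$ and all large $p$.
\end{itemize}
\end{theorem}

Only part (3) uses rETH. Take $s$ so large that $\alpha s$ exceeds the exponent
of our algorithm. In the high-dimensional range $n\le p$, the number of
observations needed in time $O(p^{\alpha s})$ is then of order
\[
\nu^{-(2d+1)/d}\log p,
\]
whereas order $\log p$ suffices with unlimited time. At $\nu=0$ the models are
linear vector autoregressions, and part (3) applies to every $n\le p$. The
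covariances and the graphs are the same for all $\nu$. Only the curvature of the
links changes.

\begin{remark}\label{rem:smooth}
Some condition like \eqref{eq:smooth} is needed to give linearity a meaning,
because a change of scale in each series makes linear links look nonlinear. If
\eqref{eq:smooth} is removed from Assumption \ref{asm}, the conclusion of part
(3) holds for every $n\le p$ on a family whose links all have nonlinearity
$\nu_0$. This is shown at the end of Section \ref{sec:hardproof}.
\end{remark}

\section{Conclusions}

In a TS-SpAM with collinear innovations, nonlinear links can be found in
polynomial time and at the rate available for independent innovations. Linear
links can require a search whose exponent grows with their number. The
transition occurs at nonlinearity of order $(\log p/n)^{d/(2d+1)}$.

The results have limits. They need three derivatives of the links and smooth
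noise, which excludes uniform innovations. The threshold is located only up to
factors polynomial in $M$. The running time is a polynomial of high degree, and
we have not evaluated the method numerically.

\section{Appendix: Proofs}

\subsection{Some Basic Facts and Lemmas}\label{sec:basic}

An inequality holds \emph{with high probability} (w.h.p.) if, for any fixed $K$,
it fails with probability at most $(np)^{-K}$ once its constant $C$ is large
enough. The proof of Theorem \ref{thm:main} uses at most $(np)^{c}$ such
inequalities, so they hold simultaneously with probability at least
$1-(np)^{-1}$. Until the end of that proof, the constants do not depend on $A$.
We use only $h\le1/4$ and $|\cY|\le n$, and the latter follows from
$n\ge C_*\log(np)$.

Besides the inequalities of Azuma and Bernstein we need two martingale bounds.
Let $\gamma_t$ and $\xi_t\in[0,1]$ be $\cF_t$-measurable, and fix $b>0$. For
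either half of the sample, w.h.p.,
\begin{align}
|\av{\gamma_t\epsilon_i[t+1]}|&\le\tfrac12M^2b\av{\gamma_t^2}+C\lambda^2/b,
\label{eq:mg1}\\
\av{\E_{t-1}\xi_t}&\le2\av{\xi_t}+C\lambda^2.\label{eq:mg2}
\end{align}
These follow from Markov's inequality for the supermartingales
$\exp\sum_t(\pm b\gamma_t\epsilon_i[t+1]-M^2b^2\gamma_t^2/2)$ and
$\exp\sum_t(\frac12\E_{t-1}\xi_t-\xi_t)$. The second uses $e^{-x}\le1-x/2$ on
$[0,1]$.

\begin{lemma}\label{lem:approx}
For an absolute constant $c_0$ and $R=c_0M$, we have
$\sum_m\|f_{im}\|_\infty\le R$ and $\sum_m\|f_{im}''\|_\infty\le R$. Moreover
there is $\tilde F_i(x)=\sum_m\tilde f_{im}(x_m)$ in $R\cK$ with
\[
\sum_m\sup_{|x|\le n}\big(|f_{im}-\tilde f_{im}|+|f_{im}''-\tilde f_{im}''|\big)(x)
\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Fourier inversion and Plancherel's theorem, each $f\in W^{3,2}(\R)$ has the
form
\[
f(x)=\int_0^\infty\frac{\beta_1(\omega)\cos\omega x+\beta_2(\omega)\sin\omega x}
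{1+\omega^2}\,d\omega,\qquad
\int_0^\infty(\beta_1^2+\beta_2^2)(1+\omega^2)\,d\omega\le c\|f\|_{W^{3,2}}^2 .
\]
By Cauchy--Schwarz, $|\beta_1|+|\beta_2|$ has integral at most
$c_0\|f\|_{W^{3,2}}$, of which at most $cn^{-1/2}\|f\|_{W^{3,2}}$ comes from
$\omega>n$. Discard those frequencies and round the others to the grid. A
dictionary element and its second derivative are bounded by one and are
$c(1+|x|)$-Lipschitz in $\omega$. Rounding therefore costs at most
$c\|f\|_{W^{3,2}}/n$ on $[-n,n]$. Sum over the links using (A1), and note that
$0\in\cK$.
\end{proof}

By this lemma and (A2), w.h.p.\ all observations are at most
$C\sqrt{\log(np)}\le n$ in absolute value. We work on this event, so the
approximation applies at every observation.

\begin{lemma}\label{lem:density}
The conditional density $\pi_{j,t}$ of $X_j[t]$ given $\cF_{t-1}$ satisfies
\[
\|\pi_{j,t}\|_\infty+\|\pi_{j,t}'\|_\infty+\mathrm{TV}(\pi_{j,t}')\le C,
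\]
where $\mathrm{TV}$ denotes total variation.
\end{lemma}

\begin{proof}
By (A4), $\Sigma_{jj}\ge1/M$. Apply \eqref{eq:smooth} with $k=l=j$ to a function
$\varphi$ of $x_j$ alone. It shows that $|\E\varphi'(\epsilon_j)|$ and
$|\E\varphi''(\epsilon_j)|$ are at most $M^3\|\varphi\|_\infty$. Hence the first
two distributional derivatives of the law of $\epsilon_j$ are signed measures of
mass at most $M^3$. This gives the bounds for the density of $\epsilon_j$, and
$\pi_{j,t}$ is a translate of that density.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $\Psi(x)=\psi_y(x_j)$, and let $g\in\cK$ be $\cF_{t-1}$-measurable. Then
\[
|\E_{t-1}(\Psi D_kD_lg)(X[t])|\le Ch^{-1/2}\big(\E_{t-1}g(X[t])^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The product rule gives
\[
\Psi D_kD_lg=D_kD_l(g\Psi)-D_k(gD_l\Psi)-D_l(gD_k\Psi)+gD_kD_l\Psi .
\]
Given $\cF_{t-1}$, the vector $X[t]$ is a translate of $\epsilon[t]$, so
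\eqref{eq:smooth} applies to the first three terms. By \eqref{eq:psi} and
$\|\Sigma\|_{\max}\le M^2$, the factors $\Psi$, $D_k\Psi$ and $D_l\Psi$ are
bounded by $C$. In the last term,
$D_kD_l\Psi=\Sigma_{kj}\Sigma_{lj}\psi_y''(x_j)$. Use Cauchy--Schwarz and
$\int(\psi_y'')^2\pi_{j,t}\le C/h$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:factor}}

Let $v_k$ be the $k$-th row of $V$. Since $\Sigma=VV^\top$, we have
$(D_k\Phi)(Vz)=v_k\cdot\nabla_z[\Phi(Vz)]$. Put $S_a=(\rho_a'/\rho_a)(Z_a)$ and
$T_a=(\rho_a''/\rho_a)(Z_a)$. These are centered and have second moments at most
$J$. Integration by parts gives
\[
\E D_k\Phi=-\E\Big[\Phi\sum_av_{ka}S_a\Big],\qquad
\E D_kD_l\Phi=\E\Big[\Phi\Big(\sum_{a\ne b}v_{ka}v_{lb}S_aS_b
+\sum_av_{ka}v_{la}T_a\Big)\Big].
\]
The $S_a$ are orthogonal, and so is the family consisting of the $T_a$ and the
$S_aS_b$ with $a<b$. The two multipliers of $\Phi$ therefore have second moments
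at most $J\Sigma_{kk}$ and $2J^2\Sigma_{kk}\Sigma_{ll}$. Apply Cauchy--Schwarz.
\qed

\subsection{Proof of Lemma \ref{lem:cov}}

By \eqref{eq:mg1} with $b=\lambda$, w.h.p.\
$|\av{a(X[t])\epsilon_i[t+1]}_1|\le C\lambda$ for all $a\in\cD$ and all $i$. So
the objective in \eqref{eq:step1} is at most $C\lambda$ at $\tilde F_i$, and
hence at $\hat F_i$. As $\cD=-\cD$, the difference $H_i=\tilde F_i-\hat F_i$
satisfies $|\av{(H_ia)(X[t])}_1|\le C\lambda$ for all $a\in\cD$. Since
$H_k\in2R\cK$, it follows that
\[
|\av{(H_kH_l)(X[t])}_1|\le C\lambda,\qquad
|\av{H_k(X[t])\epsilon_l[t+1]}_1|\le C\lambda .
\]
Bernstein's inequality gives
$|\av{\epsilon_k[t+1]\epsilon_l[t+1]}_1-\Sigma_{kl}|\le C\lambda$ w.h.p. The
residual $\hat\epsilon_k[t+1]$ differs from $\epsilon_k[t+1]+H_k(X[t])$ by at
most $Cn^{-1/2}$. Expand the product of two residuals, and bound the terms
containing this difference by Cauchy--Schwarz. Clipping can only reduce the
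error. \qed

\subsection{Proof of Lemma \ref{lem:balance}}

Fix $k,l$. For $t\ge n+2$, both $\hat\Sigma$ and the function $g_t$ are
$\cF_{t-1}$-measurable, and $\gamma_t$ is $\cF_t$-measurable. Write
\[
Q=\av{g_t(X[t])^2}_2,\qquad
I=\max_{a\in\cD}\av{z_t(a)}_2=\max_{a\in\cD}|\av{z_t(a)}_2| .
\]

{\bfseries\noindent Step 1: A deterministic inequality.}
Let $\eta=1/(4\Gamma)$. We have $|\ell_t(a)|\le M^4$ and $|\gamma_t|\le\Gamma$.
Also $\Gamma\ge M^4$, because $n\ge C\log(np)$. Hence $|\eta z_t(a)|\le1/2$. Let
$W_t=\sum_a\exp(\eta\sum_{u<t}z_u(a))$. From $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\log\frac{W_{t+1}}{W_t}\le\eta\sum_a\mu_t(a)z_t(a)+\eta^2\sum_a\mu_t(a)z_t(a)^2 .
\]
The first sum equals $\ell_t(g_t)-\Gamma g_t(X[t])^2$. The second is at most
$2M^8+2\Gamma^2g_t(X[t])^2$. Sum over $t$ and use $W_{n+2}=|\cD|$ and
$W_{2n+2}\ge e^{\eta nI}$. Since $2\eta\Gamma^2=\Gamma/2$,
\begin{equation}\label{eq:regret}
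I+\frac\Gamma2Q\le\av{\ell_t(g_t)}_2+\frac{4\Gamma\log|\cD|}n+\frac{M^8}{2\Gamma}
\le\av{\ell_t(g_t)}_2+C\delta .
\end{equation}
The last step uses $\Gamma\lambda^2=\delta$ and $1/\Gamma\le\delta$.

\medskip
{\bfseries\noindent Step 2: Using the smoothness of the noise.}
By Lemma \ref{lem:cov}, replacing $\hat\Sigma$ by $\Sigma$ changes $\ell_t(g_t)$
by at most $C\lambda$, whatever the value of $X[t]$. After this replacement it
equals $(\Psi D_kD_lg_t)(X[t])$, since $g_t$ is additive. Azuma's inequality,
Lemma \ref{lem:parts} and \eqref{eq:mg2} now give, w.h.p.,
\[
\av{\ell_t(g_t)}_2
\le Ch^{-1/2}\av{\E_{t-1}g_t(X[t])^2}_2^{1/2}+C\lambda
\le Ch^{-1/2}\sqrt Q+C\delta
\le\frac\Gamma4Q+C\delta .
\]
The last step uses $1/(h\Gamma)=\delta$. With \eqref{eq:regret} this yields
$I+\Gamma Q/4\le C\delta$. Both terms are nonnegative, so
\begin{equation}\label{eq:weights}
I\le C\delta,\qquad\av{\gamma_t^2}_2=\Gamma^2Q\le C\Gamma\delta=C/h .
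\end{equation}

{\bfseries\noindent Step 3: Bounding the error.}
We have
\[
\hat B_{kl}=\av{\gamma_t\tilde F_i(X[t])}_2
+\av{\gamma_t(F_i-\tilde F_i)(X[t])}_2+\av{\gamma_t\epsilon_i[t+1]}_2 .
\]
By \eqref{eq:weights} and Lemma \ref{lem:approx}, the second term is at most
$C(nh)^{-1/2}\le C\delta$ in absolute value. By \eqref{eq:mg1} with
$b=\lambda\sqrt h$, the third is w.h.p.\ at most $C\delta$ in absolute value.
Since $\tilde F_i\in R\cK$, the first is within $RI$ of
$\av{\ell_t(\tilde F_i)}_2$, and so within $C\delta$ of
\[
\av{\ell_t(F_i)}_2=\sum_m\hat\Sigma_{km}\hat\Sigma_{lm}\theta_m .
\]
Finally $\|\theta\|_1\le R$, so by Lemma \ref{lem:cov} this is within $C\lambda$
of $B_{kl}$. \qed

\subsection{Proof of Lemma \ref{lem:lp}}

Let $\cA=\cN_i\cup\{j\}$, and let $u^*$ be $\Sigma_\cA^{-1}e_j$ extended by
zeros. By (A4), $\|u^*\|_1\le M\sqrt{M+1}\le L$. The vector $\Sigma u^*$ equals
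one at $j$ and vanishes on the rest of $\cA$. As $\theta$ is supported on $\cA$,
\[
Bu^*=\theta_j\Sigma e_j,\qquad e_j^\top\Sigma u^*=1 .
\]
Let $\cL(u,\vartheta)$ be the objective in \eqref{eq:step3} with $B,\Sigma$ in
place of $\hat B,\hat\Sigma$. The two objectives differ by at most
$(2L+R)\varepsilon$ on the feasible set, and $\cL(u^*,\theta_j)=0$. Writing
$\hat\theta=\hat\theta_{ijy}$, we get
$\cL(\hat u,\hat\theta)\le2(2L+R)\varepsilon$. By the symmetry of $B$,
\[
(u^*)^\top(B\hat u-\hat\theta\,\Sigma e_j)
=\theta_j\,e_j^\top\Sigma\hat u-\hat\theta
=(\theta_j-\hat\theta)+\theta_j(e_j^\top\Sigma\hat u-1).
\]
Therefore
$|\hat\theta-\theta_j|\le(L+R)\cL(\hat u,\hat\theta)\le4(L+R)^2\varepsilon$.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $i,j$ and write $f=f_{ij}$. Lemmas \ref{lem:cov}, \ref{lem:balance} and
\ref{lem:lp} give, w.h.p.,
\begin{equation}\label{eq:moments}
\max_{y\in\cY}\big|\hat\theta_{ijy}-\av{(\psi_yf'')(X_j[t])}_2\big|\le C\delta .
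\end{equation}
Let $\bar\pi=\av{\pi_{j,t}}_2$. For a bounded function $g$ on $[0,1]$ define
\[
\|g\|_*=\sup_{0\le y\le1}\Big|\int G_yg\Big|,\quad
T(g)=\max_{y\in\cY}|\av{(\psi_yg)(X_j[t])}_2|,\quad
\bar T(g)=\max_{y\in\cY}\Big|\int\psi_yg\bar\pi\Big| .
\]
The error to be bounded is $\|\hat g_{ij}-f''\|_*$.

\medskip
{\bfseries\noindent Step 1: Comparing norms.}
We claim that
\begin{align}
C^{-1}\|g\|_*\le\|\bar\pi g\|_*&\le C\|g\|_*,\label{eq:n1}\\
\big|\bar T(g)-\|\bar\pi g\|_*\big|&\le Ch^2\|g\|_\infty,\label{eq:n2}\\
\|g\|_\infty&\le cq^2\|g\|_*\qquad(g\in\cS_q).\label{eq:n3}
\end{align}
For \eqref{eq:n1}, let $\xi$ be $\bar\pi$ or $1/\bar\pi$. The product
$\varphi=G_y\xi$ vanishes at $0$ and $1$, and $\mathrm{TV}(\varphi')\le C$ on
$(0,1)$ by Lemma \ref{lem:density} and (A3). Thus
$\varphi=-\int_{(0,1)}G_z\,d\varphi'(z)$, which gives
$\|\xi g\|_*\le C\|g\|_*$. The two choices of $\xi$ give the two inequalities.

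For \eqref{eq:n2}, note that $y\mapsto G_y(x)$ is affine on each side of $x$.
For $y$ between two adjacent points of $\cY$, the function $G_y$ therefore
differs from the interpolating convex combination of their tents only between
those points, and by at most $h$. Combine this with \eqref{eq:psi} and
$\bar\pi\le C$.

For \eqref{eq:n3}, the function $y\mapsto-\int G_yg$ is on each bin a polynomial
of degree at most $d$ with second derivative $g$. Apply the Markov inequality
for polynomials on that bin.

\medskip
{\bfseries\noindent Step 2: Approximation and concentration.}
Let $\tilde g$ be the $L^2[0,1]$ projection of $f''$ on $\cS_q$, and let
$\zeta=f''-\tilde g$. The projection is bounded by $c$ in the supremum norm, so
Taylor's theorem and (A1) give $\|\zeta\|_\infty\le Cq^{2-d}$. On each bin
$\zeta$ is orthogonal to affine functions. The tent $G_y$ is affine on all bins
but one, where it varies by at most $1/q$. Hence
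$\|\zeta\|_*\le q^{-2}\|\zeta\|_\infty\le Cq^{-d}$.

For a fixed $g$, the difference $\av{(\psi_yg)(X_j[t])}_2-\int\psi_yg\bar\pi$ is
an average of martingale differences bounded by $2\|g\|_\infty$. Apply Azuma's
inequality to $\zeta$ and to the basis of $\cS_q$ formed by the $(d-1)q$
monomials rescaled to the bins. The coefficients of any $g\in\cS_q$ in this
basis are at most $c\|g\|_\infty$. So w.h.p.
\begin{equation}\label{eq:n4}
|T(\zeta)-\bar T(\zeta)|\le C\lambda,\qquad
|T(g)-\bar T(g)|\le Cq\lambda\|g\|_\infty\quad\text{for all }g\in\cS_q .
\end{equation}
Together with \eqref{eq:n1} and \eqref{eq:n2}, this gives
$T(\zeta)\le C(q^{-d}+\lambda)$.

\medskip
{\bfseries\noindent Step 3: Conclusion.}
By \eqref{eq:moments}, the objective in \eqref{eq:step4} is at most
$C(q^{-d}+\delta)$ at $\tilde g$, and hence at $\hat g_{ij}$. So
$e=\hat g_{ij}-\tilde g\in\cS_q$ has $T(e)\le C(q^{-d}+\delta)$. By
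\eqref{eq:n1}--\eqref{eq:n4},
\[
\|e\|_*\le CT(e)+C(h^2+q\lambda)\|e\|_\infty
\le C(q^{-d}+\delta)+C_1(A^{-2}+q^3\lambda)\|e\|_*,
\]
where $C_1=M^c$ does not depend on $A$. Let $A$ be the least integer with
$A\ge4$ and $A^2\ge4C_1$. Since $d\ge3$, we have
$q^3\lambda\le8\lambda^{1/7}$, which is at most $1/(4C_1)$ when
$n\ge C_*\log(np)$. The last term is then at most $\|e\|_*/2$. Finally
$q^{-d}\le r_n$ and $\delta=\lambda\sqrt{Aq}\le Cr_n$, so
\[
\|\hat g_{ij}-f''\|_*\le\|e\|_*+\|\zeta\|_*\le Cr_n .
\]
A union bound over $i,j$ proves the first claim. If $j\notin\cN_i$, then
$f''=0$ on $[0,1]$ by (A3), so $f^\circ=0$ there. The inclusions follow from the
triangle inequality. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}

Fix a smooth nonzero $\phi\ge0$ supported in $(0,1)$, with $|\phi^{(k)}|\le1/10$
for $0\le k\le d$. Take $X[0]=0$ and independent standard Gaussian innovations.
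For $2\le j\le p$ and $0\le k<q$, consider the model whose only link is
$f_{1j}(x)=\varepsilon q^{-d}\phi(qx-k)$, where $0<\varepsilon\le1$. These
$N=(p-1)q$ models satisfy Assumption \ref{asm}. Any two are at distance
$\varepsilon q^{-d}\|\phi\|_\infty\ge c\varepsilon r_n$ in the stated loss. Each
has Kullback--Leibler divergence at most
$c\varepsilon^2nq^{-2d-1}\le c\varepsilon^2\log(np)$ from the model with no
links. Since $N\ge\frac12(np/\log(np))^{1/(2d+1)}$ and $n\ge C\log(np)$, we have
$N\ge16$ and $\log N\ge c\log(np)$. For small $\varepsilon=\varepsilon(d)$,
Fano's inequality gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:hardproof}

We use two published results. \citet{cikp} show that if 3-SAT with at most one
solution has randomized algorithms of time $O(2^{\varepsilon N})$ for every
$\varepsilon>0$, then so does 3-SAT. The sparsification lemma of \citet{ipz}
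expresses the solution set of a 3-CNF on $N$ variables as the union of those of
at most $2^{\varepsilon N}$ 3-CNFs with $O_\varepsilon(N)$ clauses, in time
$2^{\varepsilon N}N^{O(1)}$. Each piece has at most one solution if the original
does. Hence under rETH there is $\alpha_1>0$ such that
\begin{quote}
$(\ast)$ no randomized algorithm finds, in time $O(2^{\alpha_1m})$ and with
probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF
with $m$ clauses.
\end{quote}

{\bfseries\noindent Step 1: The models.}
Take a uniquely satisfiable 3-CNF with $m$ clauses. Divide the clauses into $s$
groups of size at most $\lceil m/s\rceil$, and let $U_k$ be the set of variables
in group $k$. A \emph{candidate} is a pair $(k,\tau)$, where $\tau$ is an
assignment to $U_k$ that satisfies group $k$. There are at most
$s8^{\lceil m/s\rceil}$ candidates. Let $S$ be the set of the $s$ candidates
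obtained by restricting the solution.

At each time $t\ge1$ draw independent factors with density
$\rho(z)\propto(4-z^2)_+^4$. This density is below one and has variance
$\sigma^2=4/11$. There is a factor $Z_k$ for each group, and a factor
$Z_{kl,\tau'}$ for each $k<l$ and each assignment $\tau'$ to $U_k\cap U_l$ (one
assignment if this set is empty). Each candidate gives a parentless series
\[
X_{(k,\tau)}=Z_k+\sum_{l>k}Z_{kl,\,\tau|_{U_k\cap U_l}}
-\sum_{l<k}Z_{lk,\,\tau|_{U_k\cap U_l}} .
\]
For a set $\cA$ of candidates,
\begin{equation}\label{eq:key}
\sum_{j\in\cA}X_j=\sum_{k=1}^sZ_k\ \text{ identically}
\quad\Longleftrightarrow\quad\cA=S .
\end{equation}
Indeed, the factors $Z_k$ force exactly one candidate from each group. The other
factors then cancel if and only if these candidates agree on all overlaps.

Let $\phi$ be as in the previous proof, $\nu_0=\|\phi\|_\infty/s$ and
$w=(\nu/\nu_0)^{1/d}\le1$. Let $\chi$ be a smooth cutoff equal to one on
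$[-2s,2s]$ and zero outside $[-2s-1,2s+1]$, with derivatives bounded
independently of $s$. Add a response series
\[
Y[t+1]=\sum_{j\in S}f(X_j[t])+\epsilon_Y[t+1],\qquad
f(x)=x\chi(x)+s^{-1}w^d\phi(x/w),
\]
with independent $N(0,s^2)$ noise. The second term of $f$ is omitted if $\nu=0$.
Then $\nu(f)=\nu$. Pad with independent standard Gaussian series up to dimension
$p$, and start from zero. The family $\cH_p(\nu)$ consists of these models, for
all such formulas with fewer than $p$ candidates.

Since $|X_j|\le2s$ for each candidate, \eqref{eq:key} gives
\begin{equation}\label{eq:Y}
Y[t+1]=\sum_kZ_k[t]+\Delta[t]+\epsilon_Y[t+1],\qquad
\Delta=\frac{w^d}s\sum_{j\in S}\phi(X_j/w),
\end{equation}
for $t\ge1$. Each $X_j$ has density below one, so $|\Delta|\le1/10$ and
$\E\Delta^2\le w^{2d+1}/100$.

\medskip
{\bfseries\noindent Step 2: Verifying Assumption \ref{asm}.}
Take $M=s^3$ with $s$ large. The $W^{3,2}$ norms of the links sum to at most
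$cs^{5/2}$, and $|f^{(d)}|\le1$ on $[0,1]$. This is (A1). Each candidate is a
signed sum of $s$ independent factors bounded by $2$, so Hoeffding's lemma and
Lemma \ref{lem:factor} give (A2).

For (A3), write a candidate as $Z_k+W$. The variable $W$ is symmetric and
unimodal on $[-2s,2s]$, so $|W|\le1/2$ with probability at least $1/(4s)$. The
candidate therefore has density at least $\rho(3/2)/(4s)$ on $[0,1]$. The
response is conditionally Gaussian with standard deviation $s$ and mean at most
$2s+1$ in absolute value, so its density there is at least $c/s$. The padding
series have density at least $1/5$ there.

For (A4), let $j=(k,\tau)\notin S$. If $\tau$ agreed with the solution on every
overlap $U_k\cap U_l$, $l\neq k$, then substituting $\tau$ on $U_k$ would give a
second solution. So some factor occurs in $X_j$ and in no member of $S$. Let
$j_l$ be the member of $S$ in group $l$. Keeping only that factor and
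$Z_1,\dots,Z_s$,
\[
\operatorname{Var}\Big(b_0X_j+\sum_lb_lX_{j_l}\Big)
\ge\sigma^2\Big(b_0^2+(b_0+b_k)^2+\sum_{l\ne k}b_l^2\Big)
\ge\frac{\sigma^2}3\sum_{l=0}^sb_l^2 .
\]
Likewise $\Lambda_{\min}(\Sigma_S)\ge\sigma^2$. The Gaussian innovations are
independent of the factors and have variance at least one. This proves (A4) for
the response. Every other node has $\cN_i=\emptyset$, and all variances are at
least $\sigma^2$.

Part (2) now follows from Theorem \ref{thm:main}, because its hypothesis implies
$n\ge C_*\log(np)$ and $\nu>2C_*r_n$.

\medskip
{\bfseries\noindent Step 3: Exhaustive search.}
For each node $i$, choose the set $\cA$ with $|\cA|\le s$ that minimizes
\[
\Big\langle\Big(X_i[t+1]-\sum_{j\in\cA}X_j[t]\Big)^2\Big\rangle_1 .
\]
Each summand has mean $\Sigma_{ii}+\E(F_i(X[t])-\sum_{j\in\cA}X_j[t])^2$. For
$\cA=\cP_i$ the second term is at most $1/100$. If $\cA$ contains the response
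or a padding series, its Gaussian innovation makes that term at least one. For
any other $\cA\ne\cP_i$, the difference $\sum_{\cP_i}X_j-\sum_\cA X_j$ is a
nonzero integer combination of factors. For the response this is
\eqref{eq:key}, and for $\cP_i=\emptyset$ it is seen from the factors $Z_k$. The
second term is then at least $(\sigma-1/10)^2>1/4$.

The summands are subexponential with parameter $s^{O(1)}$, and they are
independent within each residue class of $t$ modulo three. Bernstein's
inequality and a union bound over at most $(p+1)^{s+1}$ pairs $(i,\cA)$ prove
part (1).

\medskip
{\bfseries\noindent Step 4: The reduction.}
Suppose that an algorithm as in part (3) exists. Given a uniquely satisfiable
formula with $m$ large, take $p=s8^{\lceil m/s\rceil}+1$. Let $P_\nu$ be the law
of the data in its model, and $P_0$ the law when $\Delta$ is removed from
\eqref{eq:Y}. The description of $P_0$ does not involve $S$. We can therefore
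sample it in time $p^{O(1)}$ from the formula alone, up to a total variation
error $o(p^{-2})$ in the rounded data.

Given the factors, the two laws differ only in the means of independent
Gaussians. Hence
\[
\mathrm{KL}(P_\nu\|P_0)\le\frac{2n+1}{2s^2}\,\E\Delta^2\le nw^{2d+1}\le\log p .
\]
Let $E$ be the event that the algorithm returns $S$ as the parent set of $Y$.
The data processing inequality gives
$\mathrm{KL}(P_\nu\|P_0)\ge P_\nu(E)\log(1/P_0(E))-\log2$. Since
$P_\nu(E)\ge1/2$, we obtain $P_0(E)\ge1/(4p^2)$.

For each $n\le p$, run the algorithm on $8p^2$ independent samples from $P_0$,
stopping each run at its time bound. Check whether each output encodes a
satisfying assignment. The runs with $n=n_p$ find the solution with probability
at least $1-e^{-2}-o(1)>1/2$. For fixed $s$ the total time is
\[
O\big(p^{\alpha s+c}\big)=O\big(2^{(3\alpha+3c/s)m}\big).
\]
With $\alpha=\alpha_1/6$ and $s\ge6c/\alpha_1$, this contradicts $(\ast)$. \qed

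\medskip
{\bfseries\noindent Proof of Remark \ref{rem:smooth}.}
Start from $\cH_p(0)$ and let $\Upsilon(x)=x+s^{-1}(\phi(x)-\phi(-x))$. This is
an odd diffeomorphism that maps $[0,1]$ onto itself and is the identity outside
$[-1,1]$. Replace each candidate series $X_j$ by $\Upsilon(X_j)$, and each link
by $\chi\cdot\Upsilon^{-1}$. The response is unchanged, and each link now has
nonlinearity $\nu_0$. For a suitable $M=s^{c}$, conditions (A1) and (A3) and the
subgaussian bound persist. So does (A4), because each series moves by at most
$1/(10s)$, which changes the standard deviation of a unit-norm combination of
$s+1$ series by at most $\sqrt{s+1}/(10s)$. These data can still be sampled
without knowing $S$, so Step 4 applies for every $n\le p$. \qed

\end{document}
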